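# Consistency Theorems for Maximum Margin Hyperplanes, with Extension to Transductive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rule that, given an unlabeled sample, returns the hyperplane lying farthest from the sample points. Ben-David, Lu, Pál and Sotáková (2009) proved that on the line this rule converges to the separator of lowest density, and they left the question open in higher dimension. We make two contributions. First, we prove that the rule is strongly consistent in every dimension $d$. This follows from a finite-sample bound in which the excess density depends on the sample size $n$ and the dimension only through $n/d$. Second, we determine the limit law of the rule at a nondegenerate minimum. It is asymptotically Gaussian at the scale $(\ln n)^{-1/2}$, so our bound is tight up to an iterated logarithm. We extend the consistency result to hard-margin transductive SVMs and to maximum margin clustering, and we show that it can fail when part of the data lies in a subspace.

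## 1 Introduction

Someone who is asked to divide a crowd with a straight rope will look for the widest corridor in which nobody stands, expecting it to run where the crowd is thinnest. Many learning algorithms rest on the same expectation. They assume that classes are separated by regions of low density, and they look for such a region by maximizing the margin on unlabeled data.

This principle takes several forms. Transductive SVMs maximize the margin among the hyperplanes that fit a few labeled points (Vapnik, 1998; Joachims, 1999). Maximum margin clustering replaces the labels by a balance constraint (Xu et al., 2004). The furthest hyperplane problem only requires the hyperplane to contain the origin (Karnin et al., 2012). Another family of methods estimates the density on each hyperplane and minimizes the estimate (Pavlidis et al., 2016).

When the density is positive, every empty corridor is an accident of sampling, and it is not clear that the widest one says anything about the distribution. Ben-David et al. (2009) formalized the issue as that of learning the homogeneous hyperplane of lowest density. They proved that margin maximization is consistent for one-dimensional data, and they asked whether it is consistent in higher dimension. To our knowledge, the question has remained open.

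We answer it positively. We show that the best margin available near a hyperplane of density $\bar f$ is, to first order,

$$\frac{(d-1)\ln(n/d)}{2n\bar f}.$$

The main step is to prove that such a margin exists. Instead of following the best hyperplane, we follow the uniform distribution on all the hyperplanes that still have the required margin. On average, a new point removes only a small fraction of them. An affine isoperimetric inequality shows that it is very unlikely to remove a large fraction, whatever the shape of the remaining set. This argument applies as soon as $n$ is a large constant multiple of $d$.

Section 2 presents the problem and earlier work. Section 3 gives two bounds on empty slabs, from which Section 4 derives our main results. Section 5 treats affine hyperplanes. Section 6 discusses the need for a density and compares hard and soft margins, and Section 7 concludes.

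## 2 Low-Density Separation Related Works

### 2.1 Notations and Setting

Let $d\ge2$ and $k=d-1$. We write $\mathbb S$ for the unit sphere of $\mathbb R^d$ and $\kappa_d$ for the volume of the unit ball. The learner receives $x_1,\dots,x_n$, drawn independently from a distribution $D$ with density $f$. For $v\in\mathbb R^d$ and $\gamma>0$, the *slab*, its *mass*, and the *margin* are

$$\Sigma(v,\gamma)=\{x:|v\cdot x|\le\gamma\},\qquad s(v,\gamma)=D(\Sigma(v,\gamma)),\qquad \mu_n(v)=\min_{i\le n}|v\cdot x_i|.$$

For $w\in\mathbb S$, let $g(w,t)$ be the integral of $f$ over the hyperplane $\{x:w\cdot x=t\}$. Thus $g(w,\cdot)$ is the density of $w\cdot x$. The objective is to minimize the *surface density*

$$\bar f(w)=g(w,0),\qquad\text{whose minimum is denoted } f^*.$$

We measure smoothness by

$$\omega(r)=\sup\big\{|g(w',t)-\bar f(w)| : w,w'\in\mathbb S,\ \|w-w'\|\le r,\ |t|\le r\big\}.$$

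**Definition 1.** For $K\ge1$, the distribution $D$ is *$K$-regular* if $f\le K^d$, $g\le K$, the function $\bar f$ is continuous, and $\|x\|\le K\sqrt d$ almost surely.

Ben-David et al. consider densities that are continuous on the closed unit ball and zero outside it. For such a density, $g$ is jointly continuous by dominated convergence. Hence $D$ is $K$-regular for some $K$, and $\omega(r)\to0$ as $r\to0$. The powers of $d$ in Definition 1 allow $K$ to stay bounded as the dimension grows (see Section 4.2).

### 2.2 Two Learning Rules

The *hard-margin rule* returns any

$$\hat w_n\in\operatorname*{argmax}_{w\in\mathbb S}\mu_n(w),\qquad\text{and we write }\hat\gamma_n=\mu_n(\hat w_n).$$

The *soft-margin rule* fixes a width $t_n$ and minimizes the number of sample points in $\Sigma(w,t_n)$. A rule is *consistent* if its output converges in probability to the hyperplane of lowest density whenever that hyperplane is unique.

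**Theorem 1** (Ben-David et al., 2009). *For continuous densities on an interval, cutting in the largest gap of the sample is consistent. For continuous densities on the unit ball, the soft-margin rule is consistent for suitable widths $t_n\to0$.*

They also show that no rule converges at a rate that is uniform over all continuous densities. A finite-sample guarantee must therefore involve quantities such as $K$ and $\omega$.

Pavlidis et al. (2016) prove that, on a fixed sample, the minimum density hyperplane of a kernel estimate tends to the maximum margin hyperplane as the bandwidth vanishes. This does not describe the limit $n\to\infty$.

### 2.3 Necessity of Sharp Constants

VC theory shows that every empty slab has mass $O(d\ln(n/d)/n)$. Even with a lower bound of the same order, this would determine $\bar f(\hat w_n)$ only up to a constant factor. Consistency requires the leading constant to be the same in every region of the sphere. Section 6.1 gives a distribution for which it is not.

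Sharp constants are known for related geometric problems. Janson (1987) and Aaron et al. (2017) study the largest empty homothetic copy of a fixed convex body. Such a body shrinks to a point, whereas a slab crosses the whole support. Closer to our problem, Chenavier and Hemsley (2016) and Otto (2023) study the largest cells of a stationary Poisson hyperplane tessellation. By duality, a large margin resembles a cell with a large inradius. Those results are asymptotic in fixed dimension, and stationarity excludes the competition between regions of different density that concerns us here.

## 3 Two Bounds on Empty Slabs

Both bounds replace a supremum over hyperplanes by an average, a usual device in PAC-Bayesian analysis (McAllester, 1999).

### 3.1 Light Slabs Can Be Emptied

**Definition 2.** Fix $\gamma>0$. Let $A\subset\mathbb R^d$ be a bounded Borel set of positive volume, and let $\rho_A$ be the uniform distribution on $A$. The *average slab loss* at a point $x$ is

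$$\xi_A(x)=\rho_A\{v:|v\cdot x|\le\gamma\}.$$

The next lemma shows that this loss is large only on a small set. The bound depends on $A$ through its volume alone.

**Lemma 1.** *If $\operatorname{vol}(A)=\kappa_da^d$, then for every $\varepsilon\in(0,1)$,*

$$\operatorname{vol}\{x:\xi_A(x)\ge\varepsilon\}\le\frac1\varepsilon\Big(\frac{7\gamma}{\varepsilon a}\Big)^d.$$

*Proof.* For $u\in\mathbb S$, let $q_u$ be the density of $u\cdot v$ under $\rho_A$, and let $Q(u)=\int q_u^{d+1}$. If $\xi_A(ru)\ge\varepsilon$, then $q_u$ gives mass at least $\varepsilon$ to an interval of length $2\gamma/r$. Hölder's inequality then yields

$$r^d\le(2\gamma)^d\varepsilon^{-d-1}Q(u).$$

In polar coordinates, the volume to be bounded is therefore at most $\kappa_d(2\gamma)^d\varepsilon^{-d-1}\,\mathbf E\,Q(u)$, with $u$ uniform on $\mathbb S$.

By Lemma 2 (Appendix A), $\mathbf E\,Q(u)$ is at most its value for a ball of radius $a$. For that ball $q_u\le\kappa_{d-1}/(\kappa_da)$, so

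$$\mathbf E\,Q(u)\le\Big(\frac{\kappa_{d-1}}{\kappa_da}\Big)^d.$$

Finally, $\kappa_d(\kappa_{d-1}/\kappa_d)^d\le3.5^d$ by Lemma 4. ∎

We now reveal the sample one point at a time and follow the surviving volume, as is done for random perceptrons (Talagrand, 2011).

**Theorem 2.** *Suppose that $f\le K^d$. Let $A_0\subset\mathbb R^d$ be a ball of radius $r$ on which $s(\cdot,\gamma)\le p$. For every $\varepsilon\in(0,1)$,*

$$\Pr\big(\forall v\in A_0:\ \mu_n(v)\le\gamma\big)\le\frac n\varepsilon\Big(\frac{7K\gamma}{\varepsilon r}\Big)^d\exp\Big(\frac{np}{1-\varepsilon}\Big).$$

*Proof.* Let $A_i=\{v\in A_0:\mu_i(v)>\gamma\}$ and $Z_i=\operatorname{vol}(A_i)/\operatorname{vol}(A_0)$. As long as $Z_{i-1}>0$, put $\xi_i=\xi_{A_{i-1}}(x_i)$, so that $Z_i=(1-\xi_i)Z_{i-1}$. Let $E_i$ be the event that $\xi_1,\dots,\xi_i<\varepsilon$. On $E_i$ we have $Z_i>0$. It therefore suffices to bound the probability that $E_n$ fails.

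Condition on points $x_1,\dots,x_{i-1}$ for which $E_{i-1}$ holds. By Fubini's theorem, the mean of $\xi_i$ is the $\rho_{A_{i-1}}$-average of $s(\cdot,\gamma)$, which is at most $p$. When $\xi_i<\varepsilon$, we have $1/(1-\xi_i)\le1+\xi_i/(1-\varepsilon)$. By induction,

$$\mathbf E\big[Z_i^{-1};\,E_i\big]\le\Big(1+\frac p{1-\varepsilon}\Big)^i\le\exp\Big(\frac{np}{1-\varepsilon}\Big).\tag{1}$$

Under the same conditioning, Lemma 1 with $a^d=r^dZ_{i-1}$ gives

$$\Pr(\xi_i\ge\varepsilon\mid x_1,\dots,x_{i-1})\le\frac1\varepsilon\Big(\frac{7K\gamma}{\varepsilon r}\Big)^dZ_{i-1}^{-1}.$$

Integrate over $E_{i-1}$, apply (1), and sum over $i\le n$. ∎

### 3.2 Heavy Slabs Are Hit

A hyperplane with a large margin is surrounded by many others with nearly the same margin (Herbrich and Graepel, 2002). A ball of such hyperplanes would lose a factor $\sqrt d$ in radius. We avoid this loss with Šidák's lemma, following the volume estimate of Gluskin (1989).

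**Theorem 3.** *Suppose that $\|x\|\le K\sqrt d$ almost surely and that $N=n/d\ge2$. Let $0<\gamma\le K$, $\varepsilon\in(0,1/2)$ and $W\subset\mathbb S$. If $s(w',(1-2\varepsilon)\gamma)\ge p$ for every $w'\in\mathbb S$ within distance $\varepsilon$ of a point of $W$, then*

$$\Pr\big(\exists w\in W:\ \mu_n(w)\ge\gamma\big)\le30^d\Big(\frac{K\sqrt{2\ln N}}{\varepsilon\gamma}\Big)^ke^{-np}.$$

*Proof.* Put $\gamma'=(1-2\varepsilon)\gamma$. Let $Z$ be the normalized surface measure of

$$\{w'\in\mathbb S:\ s(w',\gamma')\ge p,\ \mu_n(w')>\gamma'\}.$$

Then $\mathbf EZ\le e^{-np}$. We show that $Z$ is large whenever some $w\in W$ has $\mu_n(w)\ge\gamma$.

Let $\tau=\varepsilon\gamma/(K\sqrt{2d\ln N})$. In orthonormal coordinates on $w^\perp$, define

$$C=\{u\in w^\perp:\ |u_j|\le\tau\text{ for all }j\le k,\ \ |u\cdot x_i|\le\varepsilon\gamma\text{ for all }i\le n\}.$$

Under $\mathcal N(0,\tau^2I_k)$, each constraint of the first kind holds with probability at least $0.68$, and each of the second kind with probability at least $1-1/N$. By Lemma 3, the Gaussian measure of $C$ is at least $0.68^k(1-1/N)^n\ge0.68^k4^{-d}$. The Gaussian density is at most $(\tau\sqrt{2\pi})^{-k}$, so $\operatorname{vol}_k(C)\ge4^{-d}\tau^k$.

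Every $u\in C$ has $\|u\|\le\tau\sqrt d\le\varepsilon$. Hence $w'=(w+u)/\|w+u\|$ is within $\varepsilon$ of $w$, and

$$\mu_n(w')\ge\frac{1-\varepsilon}{1+\varepsilon}\,\gamma>\gamma'.$$

All these directions are counted by $Z$. The cone with apex $0$ and base $w+C$ has volume $\operatorname{vol}_k(C)/d$ and lies in the ball of radius $\sqrt2$. With Lemma 4, we obtain

$$Z\ge\frac{4^{-d}\tau^k}{d\,\kappa_d\,2^{d/2}}\ge\frac{(\tau\sqrt d)^k}{\sqrt d\,(4\sqrt{4\pi e})^d}\ge30^{-d}(\tau\sqrt d)^k.$$

Markov's inequality gives the result. ∎

## 4 Consistency Theorems for the Hard-Margin Rule

### 4.1 The Margin as an Estimate of the Density

The thresholds of Theorems 2 and 3 agree to first order. To express this, put $\lambda=\ln(n/d)$ and

$$F_n(w)=\frac{(d-1)\lambda}{2n\,\mu_n(w)}.$$

The hard-margin rule minimizes $F_n$. This function is infinite on every hyperplane through a sample point, but its lower envelope is close to $\bar f$.

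**Theorem 4.** *Let $D$ be $K$-regular. Suppose that $\lambda\ge1$ and $\eta\le1/2$, where*

$$\eta=\frac{12\ln(150K\lambda)}\lambda,\qquad\text{and let}\qquad\Delta=\omega(2/\lambda)+13K\eta.$$

*(i) For any $w_0\in\mathbb S$, with probability at least $1-\lambda^{-d}$, some $w\in\mathbb S$ with $\|w-w_0\|\le2/\lambda$ satisfies $F_n(w)\le\bar f(w_0)+\Delta$.*

*(ii) For any nonempty $W\subset\mathbb S$, with probability at least $1-\lambda^{-d}$, every $w\in W$ satisfies $F_n(w)>\inf_W\bar f-\Delta$.*

*Proof.* See Appendix B. ∎

### 4.2 A Sample Size Linear in the Dimension

**Corollary 1.** *Under the assumptions of Theorem 4, with probability at least $1-2\lambda^{-d}$,*

$$\bar f(\hat w_n)\le f^*+2\Delta.$$

*In particular, suppose that $\omega(r)\le Kr$ for all $r$, and let $\epsilon\in(0,1]$. The excess density is then at most $\epsilon$, with the same probability, as soon as*

$$n\ge d\,\exp\Big(\frac{CK}\epsilon\ln\frac{2K}\epsilon\Big),$$

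*where $C$ is an absolute constant.*

*Proof.* Part (i), applied at a minimizer of $\bar f$, gives $F_n(\hat w_n)\le f^*+\Delta$. Part (ii) gives $F_n>f^*+\Delta$ on $W=\{\bar f>f^*+2\Delta\}$. Thus $\hat w_n\notin W$. If $\omega(r)\le Kr$, then $\Delta\le14K\eta$, which gives the sample size. ∎

The bound on $\|x\|$ is used only for the sample points, in Theorem 3. It can therefore be dropped by adding $n\Pr(\|x\|>K\sqrt d)$ to the failure probability.

For example, let $x=x_0+\sigma z$, where $\sigma\le1$ and $z$ is an independent standard Gaussian vector. Let $x_0$ have any distribution with $\|x_0\|\le\sqrt d$ and $\mathbf E\,x_0x_0^\top\preceq I$. Then the other conditions, including $\omega(r)\le Kr$, hold with $K=3/\sigma^2$. The added probability is at most $ne^{-d/2}$, which vanishes as $d$ grows with $n/d$ fixed.

The factor $d$ is necessary. Take $D=\mathcal N(0,M)$ with $M=I+e_1e_1^\top$, so that $\bar f(w)=(2\pi(1+w_1^2))^{-1/2}$, and let $n\le d$. The vector $\hat w_n$ lies in the span of the sample, which is $M^{1/2}E$ for a uniformly random $n$-dimensional subspace $E$. Hence $(\hat w_n\cdot e_1)^2$ is at most twice the squared norm of the projection of $e_1$ on $E$. Its mean is at most $2n/d$.

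### 4.3 Strong Consistency

The next theorem answers the question of Ben-David et al. (2009).

**Theorem 5.** *Let $D$ be $K$-regular for some $K$, with $\omega(r)\to0$ as $r\to0$. This includes every continuous density on the unit ball. For every nonempty open $U\subset\mathbb S$,*

$$\inf_UF_n\longrightarrow\inf_U\bar f\quad\text{almost surely}.\tag{2}$$

*Consequently, almost surely,*

$$\bar f(\hat w_n)\to f^*\qquad\text{and}\qquad\frac{(d-1)\ln n}{2n\hat\gamma_n}\to f^*.$$

*If the hyperplane of lowest density is unique, the hard-margin hyperplane converges to it almost surely.*

*Proof.* Fix $\beta>0$ and let $n_j=\lceil(1+\beta)^j\rceil$. Along this sequence $\Delta\to0$, and the failure probabilities in Theorem 4 are $O(j^{-2})$. Apply (ii) to $U$, and (i) to each point of a countable dense subset of $U$. The Borel–Cantelli lemma gives (2) along $(n_j)$.

The quantity $\sup_U\mu_n$ is nonincreasing in $n$, and $\lambda/n$ varies by a factor of at most $1+\beta+o(1)$ between $n_j$ and $n_{j+1}$. Every limit point of $\inf_UF_n$ is thus within a factor $1+\beta$ of $\inf_U\bar f$. Letting $\beta\to0$ along a sequence proves (2).

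With $U=\mathbb S$ we obtain $F_n(\hat w_n)\to f^*$. For $\epsilon>0$, Equation (2) applied to $\{\bar f>f^*+\epsilon\}$ then shows that $\hat w_n$ eventually avoids this set. The last assertion follows from the compactness of $\mathbb S$ and the continuity of $\bar f$. ∎

### 4.4 The Exact Rate

For Lipschitz $\omega$, Corollary 1 gives an excess density of order $\ln\ln n/\ln n$. The next result shows that this is optimal up to the iterated logarithm, even for a single smooth distribution.

**Theorem 6.** *Let $f$ be Lipschitz on the unit ball and zero outside it. Suppose that $f^*>0$ is attained only at $\pm w^*$. For $u\perp w^*$, put $w(u)=(w^*+u)/\|w^*+u\|$, and suppose that*

$$\bar f(w(u))=f^*\big(1+\tfrac12u^\top Hu+o(\|u\|^2)\big)$$

*with $H$ positive definite. Write $\hat w_n=\pm w(\hat u_n)$. Then, in distribution,*

$$\sqrt{(d-1)\ln n}\ \hat u_n\to\mathcal N(0,H^{-1}),\qquad 2(d-1)\ln n\,\Big(\frac{\bar f(\hat w_n)}{f^*}-1\Big)\to\chi^2_{d-1}.$$

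*Proof.* See Appendix C. ∎

The proof shows that, given its margin, $\hat w_n$ behaves like a draw from the Gibbs distribution with density proportional to $\exp(-2n\hat\gamma_n\bar f)$. The inverse temperature $2n\hat\gamma_n$ grows only logarithmically.

## 5 Generalization to Affine Hyperplanes

For $(w,b)\in\mathbb S\times\mathbb R$, define

$$\mu_n(w,b)=\min_{i\le n}|w\cdot x_i-b|,\qquad F_n^{\rm aff}(w,b)=\frac{d\ln n}{2n\,\mu_n(w,b)}.$$

The usual embedding $x\mapsto(x,-1)$ produces a distribution without a density. We restore one by a small random rescaling, which is used only in the analysis.

**Theorem 7.** *Let $f$ be a continuous density on the unit ball. For every nonempty bounded open $U\subset\mathbb S\times\mathbb R$, we have $\inf_UF_n^{\rm aff}\to\inf_Ug$ almost surely.*

*Proof.* Fix $\beta>0$ and let $\tilde x_i=\tau_i(x_i,-1)$, where the $\tau_i$ are independent and uniform on $[1,1+\beta]$. These vectors have a bounded density and bounded support in $\mathbb R^{d+1}$.

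Put $c=\sqrt{1+b^2}$ and $\theta=(w,b)/c$. The density of $\theta\cdot\tilde x$ at $t$ is

$$\mathbf E_\tau\big[(c/\tau)\,g(w,b+ct/\tau)\big].$$

For $|t|\le1/2$ it vanishes when $|b|\ge3$, so it extends continuously to the two poles. Theorem 5 therefore applies to the lifted sample.

The lifted surface density at $\theta$ is $c\,g(w,b)\,\mathbf E[1/\tau]$. The lifted margin lies between $\mu_n(w,b)/c$ and $(1+\beta)\mu_n(w,b)/c$. Write $U$ as a finite union of open sets on each of which $c$ varies by a factor of at most $1+\beta$, and apply (2) to their images. Every limit point of $\inf_UF_n^{\rm aff}$ is then within a factor $(1+\beta)^3$ of $\inf_Ug$. Let $\beta\to0$ along a sequence. ∎

We apply this to two standard methods.

- Fix finitely many strictly separable labeled points $(z_j,y_j)$, with both classes present. Let $U$ be the set of $(w,b)$ whose labeled margin $\min_jy_j(w\cdot z_j-b)$ is positive. The *hard-margin transductive SVM* maximizes the smaller of the labeled margin and $\mu_n(w,b)$.
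- Fix $q\in(0,1/2)$. *Maximum margin clustering* maximizes $\mu_n(w,b)$ subject to leaving at least $qn$ points on each side. Let $U_q$ be the set of hyperplanes that leave $D$-mass greater than $q$ on each side, and let $m(q)=\inf_{U_q}g$. The function $m$ is monotone, so it has at most countably many discontinuities.

**Corollary 2.** *Let $f$ be a continuous density on the unit ball. Almost surely, the density $g$ of the transductive SVM solution tends to $\inf_Ug$. If $m$ is continuous at $q$, the density of the maximum margin clustering solution tends to $m(q)$ almost surely.*

*Proof.* The set $U$ is open and bounded, and it contains the SVM solution. For small $c>0$, let $U^c$ be the part of $U$ where the labeled margin exceeds $c$. At the solution,

$$F_n^{\rm aff}\le\max\Big\{\inf_{U^c}F_n^{\rm aff},\ \frac{d\ln n}{2nc}\Big\}.$$

Apply Theorem 7 and let $c\to0$. The limit superior of the left side is at most $\inf_Ug$. By Theorem 7 again, the solution eventually avoids $U\cap\{g>\inf_Ug+\epsilon\}$.

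For clustering, empirical masses of halfspaces converge uniformly almost surely. For small $\epsilon$, the feasible set thus eventually contains $U_{q+\epsilon}$ and is contained in $U_{q-\epsilon}$. The same two applications of Theorem 7 show that the density of the solution eventually lies in $[m(q-\epsilon),\,m(q+\epsilon)+\epsilon]$. ∎

## 6 Discussions

We address two points: what happens without a density in the ambient space, and how the hard-margin rule compares with the soft-margin rule.

### 6.1 Data That Partly Lie in a Subspace

The surface density can also be defined as $\bar f(w)=\lim_{\gamma\to0}s(w,\gamma)/(2\gamma)\in[0,\infty]$, which makes sense for many singular distributions. Consistency does not extend to all of them.

**Theorem 8.** *There is a distribution on the unit ball of $\mathbb R^5$ for which $\bar f$ is minimized only at $\pm e_1$, while almost surely $|\hat w_n\cdot e_1|\le1/3$ for all large $n$.*

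*Proof.* In this proof, subscripts on $x$, $v$ and $w$ denote coordinates.

Let $D_1$ have a continuous density in the plane spanned by $e_1,e_2$, given by a radial factor supported on $[1/2,1]$ times an angular factor. The angular factor is a positive constant where $|x_2|/\|x\|\ge1/3$, and it vanishes where $|x_2|/\|x\|\le1/5$. Then $|x_2|\ge1/10$ on the support. The planar surface density equals a constant $c_1>0$ at every unit normal $v$ with $|v_1|\ge1/3$.

Let $A=\operatorname{diag}(1,\frac13,\frac13,\frac13,\frac13)$. Let $D_2$ be the image under $A$ of a continuous rotation-invariant density on $\mathbb R^5$ supported in the unit ball. Its surface density is $c_2/\|Aw\|\in[c_2,3c_2]$ for some $c_2>0$.

Take the mixture $D=q_1D_1+q_2D_2$, with weights chosen so that $q_1c_1=q_2c_2=:a$. If $|w_1|\ge1/3$, then

$$\bar f(w)=\frac a{\sqrt{w_1^2+w_2^2}}+\frac a{\|Aw\|}\ge2a,$$

with equality only at $\pm e_1$. Otherwise $\|Aw\|<1/2$, and $\bar f(w)>2a$.

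Apply Theorem 5 in dimension $2$ to the points drawn from $D_1$. Uniformly on $\{|w_1|>1/3\}$, the margin is at most $(1+o(1))\ln n/(2na)$.

Next consider the open cap of radius $1/20$ around $e_2$. The points from $D_1$ are at distance at least $1/20$ from all its hyperplanes. Theorem 5 in dimension $5$, applied to the points from $D_2$, gives a margin of at least $(4/3-o(1))\ln n/(2na)$ in this cap. This is eventually the larger of the two. ∎

### 6.2 Comparison with the Soft-Margin Rule

Slabs have VC dimension $O(d)$. By uniform convergence, the soft-margin rule of width $t$ has expected excess density at most $2\omega(t)+O(\sqrt{d/n}/t)$. When $\omega(r)\le Kr$, the choice $t=(d/n)^{1/4}$ gives $O(K(d/n)^{1/4})$.

Both rules thus work with a sample size linear in $d$. The hard-margin rule has no width to tune, but by Theorem 6 its sample size must be exponential in the inverse accuracy.

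## 7 Conclusion and Future Work

We have shown that the maximum margin hyperplane of an unlabeled sample converges to the hyperplane of lowest density in every dimension. We have also identified its margin, its sample complexity and its limit law.

Two directions remain. The first concerns kernels. Their feature vectors have no density, and Theorem 8 suggests that the limit then minimizes a different functional. The second is computational. Our results concern the exact maximizer, which is NP-hard to find in the worst case (Karnin et al., 2012). It would be useful to know what the local optima found in practice converge to.

## Appendix A. Some Tools

**Lemma 2** (Schneider, 1985, for convex bodies; Gardner, 2007, for bounded Borel sets; see also Dann et al., 2016). *Among bounded Borel sets $A\subset\mathbb R^d$ of a given volume, balls maximize*

$$\int_{\mathbb S}\int_{\mathbb R}\operatorname{vol}_{d-1}\big(A\cap\{v:u\cdot v=t\}\big)^{d+1}\,dt\,du.$$

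**Lemma 3** (Šidák, 1967). *For a centered Gaussian vector $u$, vectors $a_1,\dots,a_m$ and positive numbers $t_1,\dots,t_m$,*

$$\Pr(\forall i:\ |u\cdot a_i|\le t_i)\ge\prod_i\Pr(|u\cdot a_i|\le t_i).$$

**Lemma 4.** *We have $\kappa_d\le(2\pi e/d)^{d/2}$ and $\kappa_{d-1}/\kappa_d\le\sqrt{ed}/2$.*

*Proof.* The first bound follows from $\Gamma(d/2+1)\ge(d/2e)^{d/2}$. For the second, the unit ball contains a cylinder of height $2/\sqrt d$ and radius $\sqrt{1-1/d}$, and $(1-1/d)^{d-1}\ge1/e$. ∎

**Lemma 5** (affine Blaschke–Petkantschin formula; Schneider and Weil, 2008, Section 7.2). *Write $d$ linearly independent points of $\mathbb R^d$ as $x_j=\gamma w+y_j$, with $w\in\mathbb S$, $\gamma>0$ and $y_j\in w^\perp$. For a constant $b_d>0$,*

$$dx_1\cdots dx_d=b_d\operatorname{vol}_{d-1}(\operatorname{conv}\{y_j\})\,dy_1\cdots dy_d\,dw\,d\gamma.$$

## Appendix B. Proof of Theorem 4

Put $N=n/d=e^\lambda$, $\varepsilon=1/\lambda$ and $\ell=\ln(150K\lambda)$, so that $\eta\lambda=12\ell$. The assumptions imply $\lambda\ge120$, $N\ge\lambda^3$ and $\varepsilon\le\eta$. We also use $k\ge d/2$ and $\omega\le K$.

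**(i)** Set

$$a=\bar f(w_0)+\omega(2\varepsilon)+\varepsilon\in[\varepsilon,3K],\qquad\gamma=\frac{k\lambda(1-\eta)}{2na}\le\frac{\lambda^2}{2N}\le\frac\varepsilon2.$$

Let $A_0$ be the ball of radius $\varepsilon$ around $w_0$. Each $v\in A_0$ has norm in $[1-\varepsilon,1+\varepsilon]$, and $v/\|v\|$ is within $2\varepsilon$ of $w_0$. Hence $s(v,\gamma)\le p:=2a\gamma/(1-\varepsilon)$. Since $(1-\varepsilon)^{-2}\le1+3\varepsilon$,

$$\frac{np}{1-\varepsilon}\le k(\lambda-12\ell+3).$$

The failure probability in Theorem 2 is therefore at most

$$dN\lambda\Big(\frac{3.5K\lambda^4}N\Big)^dN^ke^{3k-12k\ell}\le(7e^3K\lambda^5)^de^{-6d\ell}\le e^{-d\ell}\le\lambda^{-d}.$$

Outside the failure event, some unit vector $w$ within $2\varepsilon$ of $w_0$ has $\mu_n(w)>\gamma/(1+\varepsilon)$. For this vector,

$$F_n(w)\le a\,\frac{1+\varepsilon}{1-\eta}\le a+12K\eta\le\bar f(w_0)+\Delta.$$

**(ii)** Set $a=\inf_W\bar f-\omega(2\varepsilon)$. If $a\le\varepsilon$, the claimed lower bound is negative and there is nothing to prove. Otherwise $\varepsilon<a\le K$, and

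$$\gamma=\frac{k\lambda(1+\eta)}{2na}\qquad\text{satisfies}\qquad\frac\lambda{4KN}\le\gamma\le\frac{\lambda^2}N\le\varepsilon.$$

The hypothesis of Theorem 3 holds with $p=2a(1-2\varepsilon)\gamma$, for which $np\ge k(\lambda+12\ell-3)$. The failure probability is at most

$$30^d\big(4K^2N\sqrt{2\lambda}\big)^kN^{-k}e^{3k-12k\ell}\le e^{3k\ell-12k\ell}\le\lambda^{-d}.$$

Outside the failure event, every $w\in W$ has $\mu_n(w)<\gamma$. Hence

$$F_n(w)>\frac a{1+\eta}\ge a-K\eta>\inf_W\bar f-\Delta.\qquad∎$$

## Appendix C. Proof of Theorem 6

Multiplying the sample points by independent random signs changes neither the margins nor $\bar f$. We may therefore assume that $f$ is even. Constants in $O(\cdot)$ depend only on $f$ and $d$.

We use two elementary estimates. Since $f$ is Lipschitz on the ball, uniformly in $w\in\mathbb S$,

$$s(w,\gamma)=2\gamma\bar f(w)+O(\gamma^2).\tag{3}$$

Since the planar marginals of $D$ have bounded densities, unit vectors with $\|w-w'\|\ge\theta$ and $\|w+w'\|\ge\theta$ satisfy

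$$D\big(\Sigma(w,\gamma)\cap\Sigma(w',2\gamma)\big)=O(\gamma^2/\theta).\tag{4}$$

We also need to know that a slightly tilted slab covers new mass.

**Lemma 6.** *There are $c_0,\theta_0>0$ and a closed cap $V$ around $w^*$, of radius at most $1/3$, such that*

$$D\big(\Sigma(w',\gamma)\setminus\Sigma(w,\gamma)\big)\ge c_0\gamma$$

*whenever $w\in V$, $w'\in\mathbb S$ and $\gamma\le\|w'-w\|\le\theta_0$.*

*Proof.* Since $f^*>0$, there are $x_0\perp w^*$ and $r,c>0$ such that $f\ge c$ on the ball of radius $3r$ around $x_0$. Let $V=\{w\in\mathbb S:\|w-w^*\|\le r\}$. Given $w\in V$, let $B\subset w^\perp$ be the ball of radius $r$ around the projection of $x_0$. Then $f(y+tw)\ge c$ for $y\in B$ and $|t|\le r$.

Write $w'=w\cos\phi+e\sin\phi$, with $e\perp w$ a unit vector, so that $\tan\phi\ge\|w'-w\|\ge\gamma$. For $y\in B$, the values of $t$ with $y+tw\in\Sigma(w',\gamma)$ form an interval of center $-(e\cdot y)\tan\phi$ and half-length $\gamma/\cos\phi$. If $\theta_0$ is small, this interval lies in $[-r,r]$. Its part outside $[-\gamma,\gamma]$ has length at least

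$$\min\{2\gamma,\ |e\cdot y|\tan\phi\}\ge\gamma|e\cdot y|.$$

The integral of $|e\cdot y|$ over $B$ is at least its value for a centered ball of radius $r$, which is a positive constant. ∎

Define

$$\alpha=\min\Big\{\frac14,\frac{c_0}{10f^*}\Big\},\qquad\beta=\frac\alpha{4k},\qquad I_n=\frac{k\ln n}{2nf^*}\,[1-\beta,\,1+\beta].$$

Orient $\hat w_n$ so that $\hat w_n\cdot w^*\ge0$. By Theorem 5, $(\hat w_n,\hat\gamma_n)\in V\times I_n$ with probability tending to one. By (3), uniformly in $w\in\mathbb S$ and $\gamma\in I_n$,

$$\big(1-s(w,\gamma)+O(1/n)\big)^{n-O(1)}=O\big(n^{-(1-\beta)k}\big).\tag{5}$$

**Step 1: support points.** Let $\sigma_i$ be the sign of $\hat w_n\cdot x_i$. The vector $\hat w_n$ maximizes $\min_i\sigma_iw\cdot x_i$ over $\mathbb S$. Hence $\hat\gamma_n\hat w_n$ is the point of least norm in $\operatorname{conv}\{\sigma_ix_i\}$. By Carathéodory's theorem in the hyperplane $\{x:\hat w_n\cdot x=\hat\gamma_n\}$, it lies in the relative interior of the convex hull of at most $d$ signed points.

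For a signed subset $J$ of at most $d$ sample points, let $\gamma_Jw_J$, with $w_J\in\mathbb S$, be the projection of the origin on their affine hull. Call $J$ a *support set* if this projection lies in the relative interior of their convex hull and no other sample point lies in $\Sigma(w_J,\gamma_J)$.

We have $\gamma_J^{-2}=\sigma^\top G^{-1}\sigma$, where $\sigma$ is the sign vector of $J$ and $G$ is the Gram matrix of its unsigned points. Signed subsets that are neither equal nor opposite give distinct rational functions of the sample, and so give distinct values almost surely. Thus, almost surely, $(\hat w_n,\hat\gamma_n)=(w_J,\gamma_J)$ for exactly one support set $J$.

If a convex combination of at most $d$ signed points has norm at most $t$, then one of them is within $dt$ of the span of the others. This has probability $O(t)$. By (5), the expected number of support sets with $|J|\le k$ and $\gamma_J\in I_n$ is $O(n^{\beta k-1}\ln n)=o(1)$. We may therefore restrict attention to $|J|=d$.

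Since $f$ is even, all $2^d\binom nd$ signed subsets of size $d$ contribute equally. Consider configurations $x_j=\gamma w+y_j$, $j\le d$, with $(w,\gamma)\in V\times I_n$ and $0\in\operatorname{conv}\{y_j\}$. On these configurations define the measure

$$d\nu_n=2^d\binom nd\,b_d\,(1-s(w,\gamma))^{n-d}\operatorname{vol}_k(\operatorname{conv}\{y_j\})\prod_{j\le d}f(x_j)\;dy\,dw\,d\gamma.$$

Call a unit vector a *witness* for a sample if its margin exceeds $\gamma$. Let $R$ be the probability that there is no witness when the configuration is completed by $n-d$ independent points from $D$ conditioned to avoid $\Sigma(w,\gamma)$. By Lemma 5, the law of $(\hat w_n,\hat\gamma_n)$ is within $o(1)$ in total variation of the $(w,\gamma)$-marginal of $R\,d\nu_n$.

By (5), $\nu_n$ has total mass $O(n^{\beta k}\ln n)$. The configurations in which some $\|x_j\|<n^{-1/2}$ have mass $O(n^{\beta k-1/2}\ln n)=o(1)$.

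**Step 2: $R$ depends essentially on $\gamma$ alone.** Let $G_n(\gamma)=\Pr(\hat\gamma_n\le\gamma)$. We claim that, uniformly over configurations with all $\|x_j\|\ge n^{-1/2}$,

$$|R-G_n(\gamma)|=O(n^{\beta k-\alpha}\ln^2n).\tag{6}$$

Draw an ordinary sample $x'_1,\dots,x'_n$. Obtain the conditioned sample by replacing its first $d$ points by $x_1,\dots,x_d$, and by replacing every other point that falls in $\Sigma(w,\gamma)$ by a fresh draw from outside that slab. The points left unchanged are called *common*. It suffices to bound the probability that exactly one of the two samples has a witness.

Fix a maximal $1/n$-separated subset of $\mathbb S$, which we call the net. A cap of radius $t\ge1/n$ contains $O((nt)^k)$ net points. Replacing a unit vector by its nearest net point changes every inner product with the data by at most $1/n$. Put $\theta=n^{\alpha-1}$. We distinguish two kinds of witnesses.

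*Witnesses within $\theta$ of $\pm w$.* By symmetry, it suffices to consider those near $w$. They involve $O(n^{\alpha k})$ net points. By (5), the ordinary sample has such a witness with probability $O(n^{\alpha k-(1-\beta)k})=O(n^{-\alpha})$.

Let $w'$ be such a witness for the conditioned sample. Since $\gamma w\in\operatorname{conv}\{x_j\}$, we cannot have $w'\cdot x_j>\gamma$ for all $j\le d$. Thus $w'\cdot x_j<-\gamma$ for some $j$, which forces $\|w'-w\|\ge2\gamma$. For large $n$, Lemma 6 applies to the nearest net point, whose margin exceeds $\gamma-1/n$. As $n\gamma\ge k\ln n/(4f^*)$, a union bound gives probability

$$O(n^{\alpha k}e^{-c_0n\gamma})=O(n^{-\alpha}).$$

*Other witnesses.* Suppose that such a vector is a witness for only one of the samples, and let $w'$ be its nearest net point. Then $\Sigma(w',\gamma-1/n)$ contains no common point, while $\Sigma(w',2\gamma)$ contains a point that is not common.

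Fix such a net point $w'$. Since $\gamma^2/\theta=o(1/n)$, Equations (4) and (5) bound the probability of the first event by $O(n^{-(1-\beta)k})$. This remains true if one index is left out. By independence across indices, the second event contributes the following further factors:

- $O(\gamma)$ for the points $x'_1,\dots,x'_d$;
- $O(n\gamma^2/\theta)=O(n^{-\alpha}\ln^2n)$ for the other points removed from $\Sigma(w,\gamma)$, by (4);
- $O(n\gamma^2)$ for their replacements.

It remains to consider the fixed points $x_j$. Since $\|x_j\|\ge n^{-1/2}$, only $O(n^k\gamma\sqrt n)$ net points satisfy $|w'\cdot x_j|\le2\gamma$. Summing all these contributions over the $O(n^k)$ net points proves (6).

**Step 3: Laplace's method.** By (6), replacing $R$ by $G_n(\gamma)$ changes the measure $R\,d\nu_n$ in total variation by

$$O(n^{2\beta k-\alpha}\ln^3n)+o(1)=o(1).$$

Now integrate over $y$ and use (3). Up to $o(1)$ in total variation, $(\hat w_n,\hat\gamma_n)$ has a density on $V\times I_n$ proportional to

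$$G_n(\gamma)\,\Psi(w,\gamma)\,e^{-2n\gamma\bar f(w)},$$

where

$$\Psi(w,\gamma)=\int_{0\in\operatorname{conv}\{y_j\}}\operatorname{vol}_k(\operatorname{conv}\{y_j\})\prod_{j\le d}f(\gamma w+y_j)\,dy.$$

The function $\Psi$ is bounded, and it is continuous at $(w^*,0)$ by dominated convergence. Moreover $\Psi(w^*,0)>0$. Indeed, $f$ is even and has positive integral on $(w^*)^\perp$, and any $d$ generic points of this space can be given signs that put the origin in their convex hull.

Given $\gamma$, the factor $G_n(\gamma)$ plays no role. The assumptions give $\bar f(w(u))-f^*\ge c\|u\|^2$ on $V$ for some $c>0$. By dominated convergence, the conditional law of $\sqrt{2n\gamma f^*}\,u$ tends to $\mathcal N(0,H^{-1})$, uniformly in $\gamma\in I_n$. Hence $\sqrt{2n\hat\gamma_nf^*}\,\hat u_n$ has the same limit.

Theorem 5 gives $2n\hat\gamma_nf^*/(k\ln n)\to1$, and the first assertion follows from Slutsky's lemma. The second follows from the expansion of $\bar f$. ∎
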